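# Sharp Constants for Convex Optimization with an Inexact Stochastic Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the minimax expected error of composite convex optimization with $k$ calls to a stochastic $(\delta,L)$-oracle of variance $\sigma^2$, in the worst case over dimensions, norms, and prox-functions of radius $R$. It equals $\delta+(1+o(1))\mathcal E_k$ for an explicit $\mathcal E_k$, provided that $k\to\infty$, $LR^2/k^2=o(\mathcal E_k)$, and $\sigma R/\sqrt k=o(LR^2)$. The upper bound is attained by an intermediate gradient method that knows $k$ and the parameters. The lower bound holds for all randomized methods. For light-tailed noise, we prove a large-deviation bound whose two leading constants are each optimal. For bounded inexact subgradients and no composite term, the minimax error is found exactly for every $k$. For smooth functions on a Euclidean space, with $\delta=0$ and fixed parameters, two terms of its asymptotic expansion are found.

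The order of the best achievable error in large-scale stochastic convex optimization has long been known [1–3]. For deterministic methods with an exact oracle, the constants are known too, both for Lipschitz functions [4] and for smooth ones [5, 6]. Under a bound on the variance of the gradient, the upper and lower estimates of the expected error known to us agree only up to a constant factor. The same is true when the oracle also has a systematic error. In this paper we remove that factor in the range where the oracle errors determine the rate.

The problem is as follows. Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Consider

$$\min_{x\in Q}\{\varphi(x):=f(x)+h(x)\},\tag{1}$$

where $Q$ is closed and convex, $f$ and $h$ are finite and convex on $Q$, and $h$ is closed. Let $x^*$ be a solution and put $\Delta(x)=\varphi(x)-\varphi(x^*)$. Assume that $f$ has a $(\delta,L)$-oracle [7]:

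$$0\le f(y)-f_{\delta,L}(x)-\langle g(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta,\qquad x,y\in Q.\tag{2}$$

A call at $x\in Q$ uses fresh randomness and returns unbiased estimates $F(x)$ and $G(x)$ of $f_{\delta,L}(x)$ and $g(x)$, with $\mathbb E\|G(x)-g(x)\|_*^2\le\sigma^2$. For large deviations we use the stronger condition

$$\mathbb E\exp\big(\|G(x)-g(x)\|_*^2/\sigma^2\big)\le\exp(1).\tag{3}$$

The prox-function $d$ is differentiable and 1-strongly convex on $Q$. Its minimum on $Q$ is $d(x_0)=0$, and $d(x^*)\le R^2/2$. Throughout, $L,\sigma,R>0$ and $\delta\ge0$.

A method knows these four numbers and the *setup* $(E,\|\cdot\|,d,Q,h)$. It may randomize and perform any computation. It makes at most $k$ calls and outputs $\hat x\in Q$. The minimax error is

$$\mathcal R_k=\sup_{\text{setups}}\ \inf_{\text{methods}}\ \sup_{f,\ \text{oracle}}\ \mathbb E\Delta(\hat x).$$

Gasnikov and Dvurechensky [8, 9], building on [10], proved for $p\in[1,2]$ the estimate

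$$\mathbb E\Delta(y_k)\le48\left(\frac{LR^2}{k^p}+\frac{\sigma R}{\sqrt k}+k^{p-1}\delta\right),\tag{4}$$

and a large-deviation bound for bounded $Q$ under (3). Later work gave adaptive methods [11] and deviation bounds on unbounded sets [12]. The optimal exponent of the failure probability for a stochastic subgradient method was obtained in [13].

To state the sharp form of (4), let $P$ be the point of $[\sigma^2,\sigma^2+2L\delta]$ nearest to $L^2R^2/k$, and put

$$\mathcal E_k=R\sqrt{\frac Pk}-\frac{P-\sigma^2}{2L}.$$

Explicitly,

$$\delta+\mathcal E_k=\begin{cases}R\sqrt{(\sigma^2+2L\delta)/k},&L^2R^2/k\ge\sigma^2+2L\delta,\\[2pt] \delta+\dfrac{LR^2}{2k}+\dfrac{\sigma^2}{2L},&\sigma^2\le L^2R^2/k\le\sigma^2+2L\delta,\\[6pt] \delta+\sigma R/\sqrt k,&L^2R^2/k\le\sigma^2.\end{cases}$$

Theorems 1 and 2 below imply that

$$\mathcal R_k=\delta+(1+o(1))\mathcal E_k\quad\text{if}\quad k\to\infty,\quad\frac{LR^2}{k^2}=o(\mathcal E_k),\quad\frac{\sigma R}{\sqrt k}=o(LR^2).\tag{5}$$

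The parameters may vary with $k$. For fixed $L,\sigma,R$, the conditions hold for any behavior of $\delta$.

The results add the following to what was known.

(1) The lower bound has the same leading constant as the upper bound. For $\delta=0$ the upper bound $(1+o(1))\sigma R/\sqrt k$ is classical, but we know of no earlier proof that its constant is optimal.

(2) In the intermediate range, the two oracle errors combine as $\sqrt{\sigma^2+2L\delta}$ in every norm. The usual analysis [3, 9] divides the strong convexity of $d$ between smoothness and noise, which leads to $\sigma+\sqrt{2L\delta}$.

(3) For bounded subgradients, the exact value of [4] is extended to noisy and inexact oracles (Theorem 3).

(4) For smooth Euclidean problems, the minimax error lies below $\sigma R/\sqrt k$ by an explicit term of order $k^{-3/4}$ (Theorem 3).

The improvement concerns constants and lower-order terms, since (4) with the best $p$ already has the right order. Unlike the method of [8], ours use the horizon $k$ and the value of $\delta$. We do not determine the constant outside the range (5).

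We turn to the methods. Let $V(x,z)=d(x)-d(z)-\langle\nabla d(z),x-z\rangle$ and

$$\Pi(z,a,s)=\operatorname*{argmin}_{v\in Q}\{a\langle s,v\rangle+ah(v)+V(v,z)\}.$$

Put $a_0=R/\sqrt{kP}$. Given $a>0$, define

$$\alpha_j=\min\Big\{a,\frac j{2L}\Big\},\quad A_j=\sum_{i=1}^j\alpha_i,\quad B_j=\alpha_j\max\{1,L\alpha_j\},\quad\tau_j=\frac{\alpha_j}{B_j}.$$

These sequences play the same roles as in [10]. Algorithm 1 spends most calls on single-sample steps, but updates its output only from an occasional step recomputed with a batch. Its parameter is an integer $b\ge1$.

## ALGORITHM 1: INTERMEDIATE METHOD WITH RESAMPLING

**Step 1.** Set $a=a_0$, $J=\lfloor k/(b^2+b)\rfloor$, $y_0=z=x_0$, and $j=1$.

**repeat**

**Step 2.** Set $z^0=z$. For $i=1,\dots,b^2$, compute
$$x^i=(1-\tau_j)y_{j-1}+\tau_jz^{i-1},\qquad z^i=\Pi(z^{i-1},\alpha_j,G(x^i)).$$

**Step 3.** Draw $i$ uniformly from $\{1,\dots,b^2\}$. Let $\bar G$ be the mean of $b$ new gradient samples at $x^i$. Compute $v=\Pi(z^{i-1},\alpha_j,\bar G)$.

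**Step 4.** Set $y_j=(A_{j-1}y_{j-1}+\alpha_jv)/A_j$, $z=z^{b^2}$, and $j=j+1$.

**until** $j>J$. Output $y_J$.

The second method is tuned to a confidence parameter $\Omega>0$. Put

$$T=\sigma R\sqrt{\frac{2\Omega}k},\qquad\Lambda=\frac{LR^2}{k^2},\qquad\omega=2\Lambda+\sqrt{4\Lambda T+T^2\Big(\frac1\Omega+\frac5k\Big)}.$$

## ALGORITHM 2: INTERMEDIATE METHOD FOR LARGE DEVIATIONS

**Step 1.** Define $a$ by $1/a=1/a_0+k\omega/R^2$. Set $\mu=aT/R^2$, $y_0=z_0=x_0$, and $j=1$.

**repeat**

**Step 2.** Set $\beta_j=1+\mu(k+1-j)$ and $x_j=(1-\tau_j)y_{j-1}+\tau_jz_{j-1}$. Compute $z_j=\Pi(z_{j-1},\alpha_j/\beta_j,G(x_j))$.

**Step 3.** Set $y_j=(A_{j-1}y_{j-1}+\alpha_jz_j)/A_j$ and $j=j+1$.

**until** $j>k$. Output $y_k$.

**Theorem 1.** 1. *If $k\ge b(b+1)^2$, then Algorithm 1 makes at most $k$ calls and*

$$\mathbb E\Delta(y_J)\le\delta+\Big(1+\frac1b\Big)^2\Big(\mathcal E_k+\frac{2(b+1)^2LR^2}{k^2}\Big).$$

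2. *Under (3), for bounded or unbounded $Q$, Algorithm 2 satisfies*

$$\mathbb P\big(\Delta(y_k)>\delta+\mathcal E_k+T+\omega\big)\le2e^{-\Omega}.$$

Already for $b=1$, the first bound is at most $34LR^2/k^p+4\sigma R/\sqrt k+4k^{p-1}\delta$ for all $p\in[1,2]$. To see this, take $1/a=\sigma\sqrt k/R+Lk^{1-p}$ in (6) below. Letting $b$ grow slowly gives the upper half of (5). In the second bound, $\omega=o(\mathcal E_k+T)$ when $k,\Omega\to\infty$ and $\Lambda=o(\mathcal E_k+T)$.

**Theorem 2.** 1. *Let $\theta=\big(\sigma/(LR\sqrt k)\big)^{1/2}$. For every $k\ge1$ and $\varepsilon\in(0,1)$, there is a Euclidean setup of sufficiently large dimension, with $h=0$, in which every method has, on some problem satisfying (2) and (3),*

$$\mathbb P\Big(\Delta(\hat x)\ge\delta+\big(1-\theta-2k^{-1/2}\big)\mathcal E_k-\varepsilon\Big)\ge1-\varepsilon.$$

*In particular, $\mathcal R_k\ge\delta+(1-\theta-2k^{-1/2})\mathcal E_k$.*

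2. *Fix $c\in(0,1)$. If $\Omega$ and $k/\Omega$ are sufficiently large, every method has $\mathbb P(\Delta(\hat x)\ge cT)>2e^{-\Omega}$ on some one-dimensional problem satisfying (2) and (3).*

Thus the coefficients of $\mathcal E_k$ and $T$ in the deviation bound are each optimal. We do not claim that their sum is the exact minimax quantile.

More can be said under either of the following assumptions. The variance bound is kept in both.

(i) $h=0$, and (2) is replaced by $\|g(x)\|_*\le M$, where $M>0$, and $f(y)\ge f(x)-\delta+\langle g(x),y-x\rangle$ for $x,y\in Q$.

(ii) The norm is Euclidean, $f$ is convex with $L$-Lipschitz gradient on all of $E$, $g=\nabla f$, and $\delta=0$.

In case (i), put

$$\Gamma=R\Big(\frac k{M^2+\sigma^2}+\frac1{M^2}\Big)^{-1/2},\qquad a=\frac\Gamma{M^2+\sigma^2},\qquad c=\frac\Gamma{M^2}.$$

In case (ii), put $K=k-1$, $a=R/(\sigma\sqrt K)$, $\eta=k^{-1/8}$, and $c=\sqrt{aK/(L(1+\eta))}$.

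## ALGORITHM 3: MIRROR DESCENT WITH A WEIGHTED LAST POINT

**Step 1.** Set $z_0=x_0$. For $t=0,\dots,k-1$, compute $G_t=G(z_t)$ and $z_{t+1}=\Pi(z_t,a,G_t)$.

**Step 2.** In case (i), output $y=\big(a\sum_{t=0}^{k-1}z_t+cz_k\big)/(ak+c)$.

**Step 3.** In case (ii), compute $\hat g=K^{-1}\sum_{t=1}^KG_t$ and $v=\Pi(z_K,c,\hat g)$. Output $y=\big(a\sum_{t=1}^Kz_t+cv\big)/(aK+c)$.

**Theorem 3.** 1. *For class (i), the minimax error equals $\delta+\Gamma$ for every $k\ge1$.*

2. *For class (ii), with $L,\sigma,R$ fixed and $k\to\infty$, it equals*

$$\frac{\sigma R}{\sqrt k}-\frac{\sigma^{3/2}R^{1/2}}{L^{1/2}k^{3/4}}+O(k^{-7/8}).$$

*Algorithm 3 attains both bounds.*

## PROOFS

For every $a>0$, the inequalities $R\sqrt{P/k}\le R^2/(2ak)+aP/2$ and $0\le P-\sigma^2\le2L\delta$ give

$$\mathcal E_k\le\frac{R^2}{2ak}+\frac{a\sigma^2}2+\delta(aL-1)_+.\tag{6}$$

Checking the three cases shows that equality holds at $a=a_0$. Hence $\mathcal E_k\ge\sigma R/\sqrt k$. Also $R\sqrt{P/k}\le2\mathcal E_k$, because $P>\sigma^2$ implies $P\le L^2R^2/k$.

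Since $\alpha_i\ge(i/j)\alpha_j$ for $i\le j$, we have $A_j\ge\alpha_j(j+1)/2\ge B_j$. Comparison with $\int_0^j\min\{a,t/(2L)\}\,dt$ gives $A_j\ge aj-La^2$ if $2aL\le j$, and $A_j\ge j^2/(4L)$ otherwise. Therefore

$$\frac1{A_j}\le\frac1{aj}+\frac{4L}{j^2},\qquad\text{and}\qquad\frac1{A_j}\le\frac{1+2aL/j}{aj}\ \text{ if }2aL\le j.\tag{7}$$

For fixed $z\in Q$ and $\alpha>0$, write $v(s)=\Pi(z,\alpha,s)$ and

$$H(v,s)=\alpha\big[\langle s,v-x^*\rangle+h(v)-h(x^*)\big]+V(v,z).$$

The optimality condition for $v(s)$ gives the standard inequalities

$$H(u,s)\ge H(v(s),s)+V(u,v(s))\quad(u\in Q),\qquad\|v(s)-v(s')\|\le\alpha\|s-s'\|_*.\tag{8}$$

In particular, $H(v(s),s)\le V(x^*,z)-V(x^*,v(s))$.

**Lemma 1.** *Let $y,z,v\in Q$, $\alpha=\alpha_j$, $x=(1-\tau_j)y+\tau_jz$, and $y^+=(A_{j-1}y+\alpha_jv)/A_j$. Then*

$$A_j\Delta(y^+)\le A_{j-1}\Delta(y)+B_j\delta+H(v,g(x)).$$

**Proof.** Let $w=(1-\tau_j)y+\tau_jv$, and let $\ell$ be the affine minorant of $f$ given by (2) at $x$. Then

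$$B_j\varphi(w)\le(B_j-\alpha_j)(\ell+h)(y)+\alpha_j(\ell+h)(v)+\tfrac12L\alpha_j\tau_j\|v-z\|^2+B_j\delta.$$

Here $\ell(y)\le f(y)$, $\ell(v)\le f(x^*)+\langle g(x),v-x^*\rangle$, and $L\alpha_j\tau_j\le1$. It remains to apply convexity to $A_jy^+=(A_j-B_j)y+B_jw$. ∎

The next lemma compares noisy and noiseless steps, as in [14]. Its second part uses the leave-one-out argument of [15], since averaging need not reduce the variance by the factor $b$ in a general norm.

**Lemma 2.** *Let $G$ have mean $g$ and $\mathbb E\|G-g\|_*^2\le\sigma^2$. Let $\bar G$ be the mean of $b$ independent copies of $G$. Then*

$$H(v(g),g)\le V(x^*,z)-\mathbb EV(x^*,v(G))+\alpha^2\sigma^2/2,$$

$$\mathbb EH(v(\bar G),g)\le H(v(g),g)+\alpha^2\sigma^2/b.$$

**Proof.** Put $\xi=G-g$. By (8),

$$\begin{aligned}H(v(G),G)&\ge H(v(g),g)+\tfrac12\|v(G)-v(g)\|^2+\alpha\langle\xi,v(G)-x^*\rangle\\&\ge H(v(g),g)-\tfrac12\alpha^2\|\xi\|_*^2+\alpha\langle\xi,v(g)-x^*\rangle.\end{aligned}$$

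The last term has mean zero, and the left side is at most $V(x^*,z)-V(x^*,v(G))$. This proves the first claim.

Write $\bar G=g+b^{-1}\sum_i\xi_i$. From $H(v(\bar G),\bar G)\le H(v(g),\bar G)$ we get

$$H(v(\bar G),g)-H(v(g),g)\le\frac\alpha b\sum_{i=1}^b\langle\xi_i,v(g)-v(\bar G)\rangle.$$

The point $v(\bar G-\xi_i/b)$ is independent of $\xi_i$ and lies within $\alpha\|\xi_i\|_*/b$ of $v(\bar G)$. So each inner product has expectation at most $\alpha\sigma^2/b$. ∎

The following bound is of the same kind as the one proved in [16] for a different normalization.

**Lemma 3.** *If $\mathbb EX=0$ and $\mathbb Ee^{X^2}\le e$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all $\lambda\ge0$.*

**Proof.** Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda X}\ge0$. The law with density $e^{\lambda X-\psi(\lambda)}$ has relative entropy $\lambda\psi'-\psi$, and under it $X$ has second moment $\psi''+\psi'^2$. The entropy inequality applied to $X^2$ gives

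$$\psi''+\psi'^2\le1+\lambda\psi'-\psi.$$

Hence $\psi''\le1$ wherever $\psi'>\lambda$. The function $\psi'-\lambda$ vanishes at zero and is nonincreasing wherever it is positive, so it is never positive. Integrating gives the claim. ∎

**Proof of Theorem 1.** 1. Fix $j$, and let $y_j^i$ be the point obtained if Step 3 selects $i$. Apply Lemmas 1 and 2 conditionally on $y_{j-1}$ and $z^{i-1}$:

$$A_j\mathbb E\Delta(y_j^i)+\mathbb EV(x^*,z^i)\le A_{j-1}\mathbb E\Delta(y_{j-1})+\mathbb EV(x^*,z^{i-1})+B_j\delta+\alpha_j^2\sigma^2\Big(\frac12+\frac1b\Big).$$

All terms are nonnegative, and they are finite by induction. Average over $i$, sum over $j$, and use $V(x^*,x_0)\le R^2/2$. This gives

$$\mathbb E\Delta(y_J)\le\frac{R^2}{2b^2A_J}+\delta+\delta(aL-1)_++\frac{a\sigma^2}2\Big(1+\frac2b\Big).$$

The assumption on $k$ implies $J\ge k/(b+1)^2$. Now apply (7), the bound $1+2/b\le(1+1/b)^2$, and equality in (6).

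2. Put $\xi_j=G(x_j)-g(x_j)$, $V_j=V(x^*,z_j)$, and

$$\bar z_j=\Pi(z_{j-1},\alpha_j/\beta_j,g(x_j)),\qquad\rho_j=\|x^*-\bar z_j\|,\qquad X_j=\alpha_j\langle\xi_j,x^*-\bar z_j\rangle.$$

The point $\bar z_j$ is determined before call $j$. Since $\beta_j\ge1$, we have $\|z_j-\bar z_j\|\le\alpha_j\|\xi_j\|_*$, and Lemma 1 with (8) gives

$$A_j\Delta(y_j)-A_{j-1}\Delta(y_{j-1})\le B_j\delta+\beta_j(V_{j-1}-V_j)+X_j+\alpha_j^2\|\xi_j\|_*^2.$$

Moreover,

$$\sum_{j=1}^k\beta_j(V_{j-1}-V_j)\le(1+\mu k)\frac{R^2}2-\mu\sum_{j=1}^kV_j,\qquad\frac{\rho_j^2}{1+\mu}\le2V_j+\frac{\alpha_j^2\|\xi_j\|_*^2}\mu.$$

Consequently,

$$A_k\Delta(y_k)\le\delta\sum_jB_j+(1+\mu k)\frac{R^2}2+\sum_j\Big(X_j-\frac{\mu\rho_j^2}{2(1+\mu)}\Big)+\frac32\sum_j\alpha_j^2\|\xi_j\|_*^2.$$

Let $Y$ and $Z$ denote the last two sums. Applying Lemma 3 conditionally gives $\mathbb Ee^{\lambda Y}\le1$ for $\lambda=\mu/((1+\mu)a^2\sigma^2)$. Condition (3) and Jensen's inequality give $\mathbb Ee^{Z/(a^2\sigma^2)}\le e^{A_k/a}$. So with probability at least $1-2e^{-\Omega}$,

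$$Y\le a^2\sigma^2\Omega(1+1/\mu),\qquad Z\le a\sigma^2A_k+a^2\sigma^2\Omega.$$

By the choice of $\mu$, we have $\mu kR^2/2=a^2\sigma^2\Omega/\mu=akT/2$. Also $a\le R^2/(k\omega)$, so $aL/k\le\Lambda/\omega\le1/2$. On the event above, (7) yields

$$\Delta(y_k)\le\delta+\delta(aL-1)_++\frac32a\sigma^2+\Big(1+\frac{2aL}k\Big)\Big(\frac{R^2}{2ak}+T+\frac{5a\sigma^2\Omega}{2k}\Big).$$

Since $a\le a_0$, the right side of (6) is at most $\mathcal E_k+\omega/2$. Hence

$$\Delta(y_k)\le\delta+\mathcal E_k+T+\Lambda+\frac\omega2+\frac U\omega,\qquad U=2\Lambda T+\frac{\sigma^2R^2}k\Big(1+\frac{5\Omega}k\Big).$$

Finally, $\omega=2\Lambda+\sqrt{2U}$, so $\Lambda+\omega/2+U/\omega\le\omega$. ∎

Bounding the variance of the martingale by decreasing weights on the distances follows [12]. The coefficient $\sqrt2$ in $T$ corresponds to the exponent in [13], and we claim no novelty for it in that setting.

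**Proof of Theorem 2.** 1. The construction uses the maximum of coordinates [1], Moreau smoothing as in [17], and the idea of a stochastic oracle that discloses few coordinates per call [18]. To obtain the sharp constant, we arrange that even a fully disclosed set of that size costs no more variance than is allowed.

Take integers $q\le m$ and a number $\kappa>0$. Put

$$N=kq+m,\qquad r=R/\sqrt N,\qquad M=\kappa/\sqrt m.$$

We first work on the cube $[0,r]^N$. Define

$$\mathcal S=\Big\{-\kappa w:\ 0\le w_j\le\frac1m,\ \sum_jw_j=1\Big\},$$

$$\phi(u)=\max_{s\in\mathcal S}\langle s,u\rangle,\qquad\phi_L(u)=\max_{s\in\mathcal S}\Big\{\langle s,u\rangle-\frac{\|s\|^2}{2L}\Big\},\qquad\chi(u)=1-\frac{\min_ju_j}r.$$

All three functions are convex. Elements of $\mathcal S$ have norm at most $M$, so $\phi_L\le\phi\le\phi_L+M^2/(2L)$. The gradient of $\phi_L$ is $L$-Lipschitz and lies in $\mathcal S$. On the cube, $\phi\le0$ and $0\le\chi\le1$.

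Fix a small $\gamma>0$. Call $u$ *low* if at least $m$ of its coordinates are at most $\gamma$. At a low point, $\phi\ge-\kappa\gamma$ and $\chi\ge1-\gamma/r$. At $u^*=(r,\dots,r)$, we have $\phi=-\kappa r$ and $\chi=0$.

*Construction A.* Given $0<M^2<2L\delta$, choose $m/q\le1+\sigma^2/M^2$ and $\kappa=M\sqrt m$. Set

$$f=\phi+\delta'\chi,\qquad\delta'=\delta-\frac{M^2}{2L}-\kappa\gamma\ge0.$$

At a point that is not low, the oracle returns the value and gradient of $\phi_L$ without noise. This satisfies (2).

At a low point $u$, let $W$ index the $m$ smallest coordinates, with ties broken by index. Put $g=-\kappa\mathbf 1_W/m$ and $f_{\delta,L}(u)=\langle g,u\rangle$. Condition (2) holds because, for $v$ in the cube,

$$0\le\phi(v)-\langle g,v\rangle\le-\langle g,v\rangle\le\kappa\gamma+M\|v-u\|\le\kappa\gamma+\frac{M^2}{2L}+\frac L2\|v-u\|^2.$$

The oracle returns $G=-\kappa\mathbf 1_I/q$, where $I$ is a uniformly random $q$-element subset of $W$. This is unbiased, and $\|G-g\|^2=M^2(m/q-1)\le\sigma^2$. So (3) holds.

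*Construction B.* Take $q=1$, $m\ge2$, $\kappa=\sigma$, and $f=\phi_L+\delta\chi$. The value and gradient of $\phi_L$ satisfy (2). If $\nabla\phi_L(u)=-\sigma w$, the oracle returns $-\sigma e_j$ with probability $w_j$, where $e_j$ is the $j$th coordinate vector. Since $e^{-2t}\le1-t$ on $[0,1/2]$, the left side of (3) is

$$e^{1+\|w\|^2}\sum_jw_je^{-2w_j}\le e^{1+\|w\|^2}(1-\|w\|^2)\le e.$$

In both constructions, $F$ is an unbiased random rounding of $f_{\delta,L}$ to a grid, whose mesh may be arbitrarily small. The answers at low points then form a finite set, and each such answer has a gradient supported on $q$ coordinates. Every low point satisfies

$$f(u)-f(u^*)\ge\delta+\kappa r-\frac{M^2}{2L}-O(\gamma).\tag{9}$$

*Hiding the coordinates.* Let $E=\mathbb R^{N\times n}$, $d(x)=\|x\|_2^2/2$, and

$$Q=\Big\{x\ge0:\ \sum_{i=1}^nx_{ji}\le r\ \text{ for all }j\Big\}.$$

Then $d\le R^2/2$ on $Q$. Choose $i_1,\dots,i_N$ independently and uniformly in $\{1,\dots,n\}$, and put $u(x)=(x_{j,i_j})_{j\le N}$. The objective is $f(u(x))$, and gradients are embedded in the coordinates $(j,i_j)$. Since $u(\cdot)$ is a coordinate projection, (2) and (3) persist.

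Fix the random seed of the method. Suppose that some query, or the output, is not low, and consider the first such point. The preceding answers, written in the coordinates $u$, form a word of length at most $k$ over a finite alphabet. The number of such words does not depend on $n$.

Fix one word, and let $\tilde x\in Q$ be the point the method produces when it is fed this word. It depends only on those $i_j$ for which $j$ occurs in the support of an answer. There are at most $kq$ such $j$, so at least $m$ indices remain. For each of them, $i_j$ is uniform and independent of $\tilde x$, whence

$$\mathbb P(\tilde x_{j,i_j}>\gamma)\le\frac r{\gamma n}.$$

So $u(\tilde x)$ fails to be low with probability at most $mr/(\gamma n)$. By a union bound over the words, the output is low with probability at least $1-\varepsilon$ once $n$ is large, whatever the method. Averaging over the seed and the indices, this also holds for some fixed choice of $(i_j)$.

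*Choice of parameters.* In Construction A, let $m/q$ approach $1+\sigma^2/M^2$. Then

$$\kappa r=R\Big(\frac{kq}{mM^2}+\frac1{M^2}\Big)^{-1/2}\longrightarrow R\Big(\frac k{M^2+\sigma^2}+\frac1{M^2}\Big)^{-1/2}.\tag{10}$$

If $P-\sigma^2\ge\sigma^2/\sqrt k$, let $M^2$ increase to $P-\sigma^2$. The right side of (10) tends to

$$R\sqrt{\frac Pk}\Big(1+\frac P{k(P-\sigma^2)}\Big)^{-1/2}\ge R\sqrt{\frac Pk}\,(1-k^{-1/2}).$$

Since $R\sqrt{P/k}\le2\mathcal E_k$, the claim follows from (9) with small $\gamma$.

Otherwise, $S:=\sigma R/\sqrt k$ satisfies $S\le\mathcal E_k\le S(1+k^{-1/2}/2)$. Use Construction B with $m=\lfloor\theta k\rfloor+2$. As $\sigma^2/(Lk)=S\theta^2$,

$$\kappa r-\frac{M^2}{2L}=\frac{\sigma R}{\sqrt{k+m}}-\frac{\sigma^2}{2Lm}\ge S\Big(1-\theta-\frac1k\Big).\tag{11}$$

This is at least $(1-\theta-2k^{-1/2})\mathcal E_k$, and (9) again gives the claim.

2. This is the standard two-point test. Take $c<c'<1$, $t=c'\sqrt{2\Omega/k}$, and $\sigma'=\sigma/(1+t)$. On $Q=[-R,R]$, with $d(x)=x^2/2$ and $h=0$, consider $f_\pm(x)=\pm t\sigma'x$. Let $G$ take the values $\sigma'$ and $-\sigma'$ with mean $f_\pm'$, and let $F=Gx$. The noise is bounded by $\sigma$. Every output has error at least $t\sigma'R$ for one of the two functions, and $t\sigma'R\ge cT$ for small $t$.

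At least half of all sign sequences of length $k$ have a sum of modulus at most $\sqrt{2k}$. Under either oracle, each of these has probability at least $2^{-k}\pi$, where

$$\pi=(1-t^2)^{k/2}\Big(\frac{1-t}{1+t}\Big)^{\sqrt{k/2}}=\exp\big(-(c'^2+o(1))\Omega\big).$$

So one of the two failure probabilities is at least $\pi/4$, which eventually exceeds $2e^{-\Omega}$. ∎

**Proof of Theorem 3.** 1. In case (i), $H(v,g(z))\ge\alpha(\Delta(z)-\delta)-\alpha^2M^2/2$ for every $v\in Q$. Lemma 2 therefore gives

$$a\sum_{t=0}^{k-1}\mathbb E(\Delta(z_t)-\delta)\le\frac{R^2}2-\mathbb EV(x^*,z_k)+\frac{ka^2(M^2+\sigma^2)}2.$$

Also,

$$c(\Delta(z_k)-\delta)\le cM\|z_k-x^*\|\le\frac{c^2M^2}2+V(x^*,z_k).$$

Add these inequalities. We have $ak+c=R^2/\Gamma$ and $ka^2(M^2+\sigma^2)+c^2M^2=R^2$. By convexity, $\mathbb E\Delta(y)\le\delta+\Gamma$.

For the lower bound, take $f=\phi+\delta\chi$, with $m$, $q$, $\kappa$ chosen from $M$ as in Construction A. At every point of the cube, use $g=-\kappa\mathbf 1_W/m$, the sample $G=-\kappa\mathbf 1_I/q$, and the rounded value of $\phi$. The vector $g$ is a subgradient of $\phi$ of norm $M$, so (i) holds. Low points have error at least $\delta+\kappa r-O(\gamma)$. The hiding argument and (10) give the lower bound $\delta+\Gamma$.

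2. For $\delta=0$, Construction B belongs to class (ii). Hence (11) gives the lower bound.

For the upper bound, let $k$ be so large that $aL<1$. Put $\xi_t=G_t-\nabla f(z_t)$ and $V_t=V(x^*,z_t)$. Smoothness and (8) give

$$a\Delta(z_{t+1})\le V_t-V_{t+1}+a\langle\xi_t,x^*-z_t\rangle+\frac{a^2\|\xi_t\|_*^2}{2(1-aL)}.$$

Since $Ka^2\sigma^2=R^2$, summation yields

$$a\sum_{t=1}^K\mathbb E\Delta(z_t)\le\frac{R^2}2+\frac{R^2}{2(1-aL)}-\mathbb EV_K.\tag{12}$$

Let $\bar g=\nabla f(y)$ and $\tilde g=K^{-1}\sum_{t=1}^K\nabla f(z_t)$. The standard inequality for smooth convex functions on $E$ reads

$$f(y)+\langle\bar g,z_t-y\rangle\le f(z_t)-\frac1{2L}\|\nabla f(z_t)-\bar g\|_*^2.$$

Convexity, and (8) for the step defining $v$, give

$$c\big[f(y)+\langle\bar g,v-y\rangle+h(v)-\varphi(x^*)\big]\le V_K+\frac{c^2}2\|\bar g-\hat g\|_*^2.$$

Multiply the first inequality by $a$, sum over $t$, and add the second. The terms linear in $\bar g$ cancel by the definition of $y$. Convexity of $h$ and of the squared norm then gives

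$$(aK+c)\Delta(y)\le a\sum_{t=1}^K\Delta(z_t)+V_K+\frac{c^2}2\|\bar g-\hat g\|_*^2-\frac{aK}{2L}\|\bar g-\tilde g\|_*^2.$$

By Young's inequality and the choice of $c$, the last two terms total at most $aK\|\hat g-\tilde g\|_*^2/(2L\eta)$. The norm is Euclidean and the $\xi_t$ are martingale differences, so $\mathbb E\|\hat g-\tilde g\|_*^2\le\sigma^2/K$. With (12),

$$(aK+c)\,\mathbb E\Delta(y)\le\frac{R^2}2+\frac{R^2}{2(1-aL)}+\frac{a\sigma^2}{2L\eta}=R^2\big(1+O(k^{-3/8})\big).$$

Finally, $aK+c=(R\sqrt k/\sigma)\big(1+\theta+O(k^{-3/8})\big)$. Hence

$$\mathbb E\Delta(y)\le\frac{\sigma R}{\sqrt k}\big(1-\theta+O(k^{-3/8})\big),$$

which is the stated expansion. ∎
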